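# THE PRICE OF UNKNOWN RELEVANCE IN LOW-NOISE ACTIVE MULTI-TASK REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active multi-task representation learning samples source tasks according to their relevance to a target task. Existing analyses charge only an additive term for not knowing the relevance in advance. We show that in the low-noise linear Gaussian model the cost is a multiplicative factor, and we compute it. Suppose the target parameter in $\mathbb R^d$ is a bounded multiple of each of $s$ sources among $M$, so that $d$ noiseless source samples suffice when the relevance is known. Let there be $n_0\to\infty$ target samples, with $n_0=o(d)$, and require excess risk $n_0^{-\alpha}$, where $2\alpha$ is not an integer. With unknown relevance, the optimal number of source samples is $(\lceil 2\alpha\rceil+o(1))d$, provided that $M=n_0^{o(1)}$ and that $M/s$ and the rank bound $k$ tend to infinity. For fixed $M$, $k>M-s$, $n_0\ge\log^4 d$ and a small enough inverse-polynomial risk, it is $(1+H_M-H_s+o(1))d$, where $H_j$ is the harmonic number. The lower bounds cover all adaptive learners, and a polynomial-time algorithm attains them with $(1+o(1))d/s$ samples per source. If the target is a combination of *two* sources, known relevance costs at most $2d$ noiseless samples. Unknown relevance then costs at least $(1-o(1))d(k-1)$ at risk $o(1/(kd))$ and $k=o(d)$, even on incoherent, well-conditioned instances.

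## 1 INTRODUCTION

Multi-task representation learning uses related source tasks to help a target task that has little data. When only a few sources matter, the learner should spend its samples on them. Chen et al. (2022) formalized this with a relevance vector $\nu^\star$, which expresses the target as a linear combination of the sources. The paper *Provably Efficient Federated Active Multi-Task Representation Learning*, cited here as [A-LRRL], carries the idea to a regime with low noise, fewer samples per task than dimensions, and costs logarithmic in $1/\epsilon$. It argues that a one-sparse $\nu^\star$ saves a factor $M$ over uniform sampling, and that having to estimate $\nu^\star$ adds only a lower-order term.

Its guarantee for unknown relevance, however, also assumes order $dk^3$ source samples per epoch. Without noise, a known $j$-sparse relevance vector requires at most $jd$ samples. We ask how close to that cost a learner can come when the relevance is unknown.

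The obstacle is that the unlearned part of a regression vector acts as noise. To distinguish two similar sources, the learner must first learn what they have in common, which takes about $d$ samples. It then discovers that some of those samples came from the wrong sources. This can happen again at each finer scale.

**Our Contributions.**

**(i) Lower bounds for one-sparse relevance.** Theorem 5.1 gives non-asymptotic bounds for every adaptive learner and every noise level. If the number of tasks and the rank are large enough, each reduction of the risk by a factor of about $\sqrt{n_0}$ costs nearly $d$ more source samples.

**(ii) A matching algorithm.** For low noise and $M\ll d$, we analyze an algorithm that alternates between screening sources and pooling their data (Theorem 5.2). It matches the lower bounds, including the leading constant, in the regimes of Corollary 5.3.

**(iii) A barrier at sparsity two.** For two-sparse relevance, order $dk$ source samples are necessary once $\epsilon\ll1/n_0$, assuming $n_0,k\ll d$. Once $\epsilon\ll1/(kd)$, nearly $d(k-1)$ are necessary even with constant incoherence and condition number (Theorem 5.4). This is essentially the cost of learning the whole representation.

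## 2 NOTATIONS AND PROBLEM FORMULATION

**Notations.** We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{j\le n}1/j$. The Euclidean and spectral norms are $\|\cdot\|$, the entrywise product is $\circ$, and total variation distance is $\mathrm{TV}$. The letter $C$ denotes a sufficiently large absolute constant.

**Problem Formulation.** Tasks $1,\dots,M$ are sources and task $M+1$ is the target. Their parameters are $\theta_m^\star\in\mathbb R^d$. We put $\Theta^\star=[\theta_1^\star,\dots,\theta_M^\star]$ and $\theta^\star=\theta^\star_{M+1}$. A relevance vector is a solution of $\Theta^\star\nu^\star=\theta^\star$.

**Assumption 2.1** (Linear Gaussian model). Samples are independent. A sample of task $m$ is $(x,\,x^\top\theta_m^\star+z)$, with independent $x\sim\mathcal N(0,I_d)$ and $z\sim\mathcal N(0,\sigma^2)$. All parameters have norm at most $1$, and $\operatorname{rank}\Theta^\star\le k\le d$.

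This assumption is always in force. We combine it with one of the following two.

**Assumption 2.2** (One-sparse relevance). At least $s$ sources satisfy $\theta^\star=c_m^\star\theta_m^\star$ for some $c_m^\star\in[-2,2]$.

**Assumption 2.3** (Two-sparse relevance). Some relevance vector has at most two nonzero entries, each in $[-2,2]$.

The case $s=1$ of Assumption 2.2 is the one-sparse example discussed in [A-LRRL]. Larger $s$ allows success with fewer than $d$ samples from every task.

A learner knows $d,k,M,s,\sigma$. It draws one sample at a time, choosing the task from its past observations and private randomness. It may draw at most $n_0$ target samples, and it eventually outputs $\widehat\theta$. Its excess risk is $\mathrm{ER}=\|\widehat\theta-\theta^\star\|^2$. It is *$(\epsilon,\delta)$-correct* on a class of instances if $\mathbb P(\mathrm{ER}\le\epsilon)\ge1-\delta$ on each of them. Let $N^\star$ be the least $N$ for which some learner is $(\epsilon,\delta)$-correct under Assumption 2.2 and never draws more than $N$ source samples.

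Our answer is expressed through
$$h_L(M,s)=\max\Big\{1+\sum_{\ell=1}^L\Big(1-\frac{M_\ell}{M_{\ell-1}}\Big):\ M\ge M_0\ge\dots\ge M_L\ge s,\ M_\ell\in\mathbb Z\Big\}.$$
The maximum is attained with $M_0=M$, and $h_0=1$. For $L\ge1$,
$$h_L(M,s)\le1+L\big(1-(s/M)^{1/L}\big),\qquad h_L(M,s)\le1+H_M-H_s.\tag{1}$$
The first bound is the AM–GM inequality. It is an equality when $M/s$ is the $L$-th power of an integer. The second follows from $1-i/j\le H_j-H_i$ for $i\le j$. It is an equality when $L\ge M-s$.

## 3 RELATED WORK

**Active multi-task representation learning** was introduced by Chen et al. (2022). Wang et al. (2023) improved its sample complexity by using the relevance vector of least $\ell_1$ norm. They pay an additive, $\epsilon$-independent cost for unknown relevance, and their lower bounds concern particular sampling rules. That additive cost is at least of order $dM$, so it dominates when the noise is small. [A-LRRL] gives an efficient estimator for low noise and scarce data. Our lower bounds apply to all sampling rules and estimators.

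**Non-adaptive multi-task learning** has a sharper minimax theory. Niu et al. (2024), Cai et al. (2026), and Yang & Wu (2026) give rates for estimating the shared subspace from prescribed sample sizes. In classification, Hanneke & Kpotufe (2022) show that a learner that is not told which sources are close to the target can miss the oracle rate. These results do not concern the cost of choosing sources sequentially.

**Comparing tasks from few samples.** Our screening statistic is of the kind used by Kong & Valiant (2018) and Kong et al. (2020). Thuot et al. (2024) use a similar statistic for active clustering. Jain et al. (2023) compare regression batches through their gradients at the current iterate, an idea that our screening step shares. Our contribution on the algorithmic side is the allocation and reuse of samples that gives the optimal constant.

**Online algorithms** supply the counting argument. Spreading effort evenly over a shrinking set of candidates produces harmonic numbers in metrical task systems (Borodin et al., 1992) and paging (Fiat et al., 1991). There, the model dictates when candidates are eliminated. Here we must prove that regression data cannot eliminate them earlier.

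## 4 PROPOSED ALGORITHM: SCREEN AND POOL

The algorithm keeps an estimate $\widehat\theta$, a set $S$ of candidate sources, and an interval $I_m$ of possible coefficients for each candidate. Given $a$ fresh samples $(X,Y)$ of source $m$ and $b$ fresh target samples $(X_0,Y_0)$, it forms the residuals $r(c)=cY-X\widehat\theta$ and $r_0=Y_0-X_0\widehat\theta$, and computes
$$\widehat D_m(c)=\frac{\|r(c)\|^2}{a}+\frac{\|r_0\|^2}{b}-\frac{2}{ab}\big\langle X^\top r(c),X_0^\top r_0\big\rangle.\tag{2}$$
This convex quadratic in $c$ estimates $\|c\theta_m^\star-\theta^\star\|^2$. Its error scales with the squared residuals, so a better $\widehat\theta$ permits finer screening. In turn, finer screening gives a better pooled estimate.

---

**Algorithm 1: Screen and Pool**

1. **Input:** $s$, number of epochs $\Gamma$, slack $\eta$, rate $\gamma$, batch sizes $a,b$.
2. Set $\widehat\theta=0$, $S=[M]$, $I_m=[-2,2]$, and $\rho_i^2=9\gamma^i$.
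3. **For** $i=1,\dots,\Gamma$:
   - **Screen.** Draw $b$ fresh target samples and $a$ fresh samples from each $m\in S$. Replace $I_m$ by $\{c\in I_m:\widehat D_m(c)\le\rho_i^2/2\}$, and remove $m$ from $S$ if this set is empty. If $|S|<s$, return $\widehat\theta$.
   - **Top up.** Enlarge the training set $(X_m,Y_m)$ of each $m\in S$ to $\lceil(1+\eta)d/|S|\rceil$ samples. Training samples are kept across epochs and are separate from screening samples.
   - **Pool.** Let $c_m$ be the midpoint of $I_m$. Set $\widehat\theta=\arg\min_\theta\sum_{m\in S}\|c_mY_m-X_m\theta\|^2$.
4. **Return** $\widehat\theta$.

---

## 5 THEORETICAL RESULTS AND GUARANTEES

### 5.1 LOWER AND UPPER BOUNDS

**Theorem 5.1.** *Let $\eta\in(0,1/5]$, let $L\ge0$ be an integer, and suppose that $1\le n_0\le\eta d$ and $d\ge C\eta^{-2}\log((L+1)/\eta)$. Define*
$$\epsilon_L(r)=\frac{\eta}{16}\Big(\frac{\eta^3}{512(L+1)\sqrt r}\Big)^L.$$
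*For any $\sigma\ge0$, a learner that is $(\epsilon,\delta)$-correct under Assumption 2.2 draws, on some such instance, at least*
$$(1-\delta-5\eta)\,d\,h$$
*source samples in expectation, in each of the following cases:*

*(a) $h=h_L(M,s)$, provided that $k\ge L+1$ and $\epsilon\le\epsilon_L(d)$;*

*(b) $h=1+L(1-1/q)$ for any positive integer $q$ with $q^L\le\min\{k,M/s\}$, provided that $\epsilon\le\epsilon_L(n_0)$.*

The proof is in Appendix B.2. The accuracy required in (b) does not depend on $d$.

**Proof sketch.** We arrange the sources in nested random sets $S_0\supseteq\dots\supseteq S_L$, each much closer to the target than the previous one. Until the learner has almost $d$ samples from $S_{\ell-1}$, its observations are nearly independent of the location of $S_\ell$ within $S_{\ell-1}$. A known fraction of those samples therefore falls outside $S_\ell$ in expectation. These losses add over $\ell$, and the learner still needs almost $d$ samples from $S_L$.

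**Theorem 5.2.** *Suppose Assumption 2.2 holds. Let $\eta,\delta\in(0,1)$, $1\le a,b\le d$, and $\iota=\log(100M\Gamma/\delta)$. Assume*
$$d\ge C\eta^{-2}M\iota,\qquad C\eta^{-2}\sqrt{\frac{d\iota}{ab}}\le\gamma\le\frac12,\qquad \sigma^2\le\frac{\gamma^\Gamma}{4}.$$
*Then Algorithm 1 has $\mathrm{ER}\le3600\,\gamma^\Gamma/\eta^2$ with probability at least $1-\delta$. On every run it draws at most*
$$(1+\eta)\,d\,h_{\Gamma-1}(M,s)+M(\Gamma a+1)$$
*source samples in total, at most $\lceil(1+\eta)d/s\rceil+\Gamma a$ from any one source, and at most $\Gamma b$ target samples.*

The proof is in Appendix C.2. Together, the two theorems determine the leading constant.

**Corollary 5.3.** *Let $n_0\to\infty$, $n_0=o(d)$, $\delta=1/n_0$, and $0\le\sigma\le\epsilon$.*

*(a) Let $M=n_0^{o(1)}$ and $\epsilon=n_0^{-\alpha}$, where $\alpha>0$ is fixed and $2\alpha\notin\mathbb Z$. Put $L=\lfloor2\alpha\rfloor$. Then*
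$$N^\star=(1+o(1))\,d\,h_L(M,s)$$
*under any one of the following conditions:*

1. *$k\to\infty$ and $M/s\to\infty$, in which case $h_L(M,s)\to\lceil2\alpha\rceil$;*
2. *$M/s$ is the $L$-th power of an integer and $k\ge M/s$;*
3. *$n_0=d^{1-o(1)}$ and $k\ge L+1$.*

*(b) Let $M,s$ be fixed, $k>M-s$, $n_0\ge\log^4d$, and $\epsilon=d^{-\alpha}$ for a fixed $\alpha>(M-s)/2$. Then*
$$N^\star=(1+H_M-H_s+o(1))\,d.$$

*In both parts, Algorithm 1 attains the bound with at most $(1+o(1))d/s$ samples per source.*

The proof is in Appendix C.3. A second nonzero relevance coefficient changes the answer substantially.

**Theorem 5.4.** *Let $\eta\in(0,1/5]$, $k\ge3$, $M\ge2(k-1)$, $1\le n_0\le\eta d$, and $d\ge C(k+\eta^{-2}\log(1/\eta))$. For any $\sigma\ge0$, suppose a learner is $(\epsilon,\delta)$-correct under Assumption 2.3 and never draws more than $N$ source samples.*

*(a) If $\epsilon\le\eta^5/(288n_0)$, then $N\ge(1-\delta-5\eta)\,d\lfloor k/2\rfloor$.*

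*(b) If $\epsilon\le\eta^5/(128kd)$, then $N\ge(1-\delta-5\eta)\,d(k-1)$. This holds even if correctness is required only when $\Theta^\star$ has rank $k$, condition number $\kappa\le6$, and column norms in $[1/4,1]$.*

The proof is in Appendix B.3.

### 5.2 DISCUSSION AND COMPLEXITIES

**Discussion of Corollary 5.3.** Take $s=1$ and $\sigma=0$ in part (b). Known relevance costs $d$ samples. Uniform sampling costs $(1+o(1))dM$, since the relevant source must receive almost $d$ samples (Lemma B.1). The best possible saving with unknown relevance is thus $M/H_M$, rather than $M$. Under condition 1 of part (a), the optimal cost is asymptotically
$$d\Big\lceil\frac{2\log(1/\epsilon)}{\log n_0}\Big\rceil.$$
In this range, a logarithmic dependence on $1/\epsilon$ is unavoidable even without noise. For $s\ge2$, the optimum is attained with fewer than $d$ samples per task.

**Discussion of Theorem 5.4.** Without noise, $(d+M)k$ source samples and $k$ target samples always suffice. Visit the sources in turn, maintaining the span $V$ of those already learned, and stop if $\dim V=k$. Almost surely, $k$ samples decide whether the next source lies in $V$. If it does not, learn it from $d$ samples. Finally, fit the target in $V$. Thus, for $\sigma=0$, $n_0\ge k$ and $M=o(d)$, part (b) is tight up to a factor $k/(k-1)$ as $\eta,\delta\to0$.

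**Relation to the assumptions of [A-LRRL].** All our lower bounds use instances with source norms in $[1/4,1]$. Since $\operatorname{rank}(\Theta^\star)\|\Theta^\star\|^2\ge M/16$, they satisfy that paper's incoherence assumption with $\mu\le4$. The instances of Theorems 5.1 and 5.4(a) are ill-conditioned. Those of Theorem 5.4(b) are well-conditioned, and their two-sparse relevance vector minimizes the $\ell_1$ norm, though not necessarily the $\ell_2$ norm. Our bounds are consistent with the requirement of order $dk^3$ samples in [A-LRRL]. They show that this requirement cannot be replaced by $d$ times a function of the sparsity alone.

**Time and Communication Complexity.** An epoch of Algorithm 1 takes $O(d^3+Mad)$ arithmetic operations. Screening needs $O(d)$ numbers from each task. We do not optimize the communication used by the pooled least-squares step.

## 6 CONCLUSION AND FUTURE WORK

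At low noise, unknown relevance changes the leading term of the source sample complexity. We determined this term for one-sparse relevance in the regimes of Corollary 5.3, and showed that two-sparse relevance can force the learner to pay for the whole representation. The exact constant outside those regimes, notably when $k\le L$, remains open. So does the price of one-sparse relevance under a bounded condition number.

# APPENDIX

## A PRELIMINARIES

**Proposition A.1** (Davidson & Szarek, 2001). *Let $G$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. Each of the bounds $\sigma_{\max}(G)\le\sqrt p+\sqrt q+t$ and $\sigma_{\min}(G)\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$.*

**Proposition A.2** (Laurent & Massart, 2000). *Each of the bounds $\chi_p^2\le p+2\sqrt{pt}+2t$ and $\chi_p^2\ge p-2\sqrt{pt}$ fails with probability at most $e^{-t}$.*

**Proposition A.3** (Anderson, 1955). *For a centered Gaussian vector $g$ and any fixed $w$, we have $\mathbb P(\|g-w\|\le t)\le\mathbb P(\|g\|\le t)$.*

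We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Schur product theorem: the entrywise product of positive semidefinite matrices is positive semidefinite.

## B ANALYSIS OF THE LOWER BOUNDS

We may assume $\sigma=0$, since a learner can add noise itself. We may also assume that it draws all $n_0$ target samples first. Throughout, $n=\lfloor(1-2\eta)d\rfloor$. Thus $n\ge(1-3\eta)d$ and $n+n_0\le(1-\eta)d$.

### B.1 SUPPORTING RESULTS AND PROOFS

Let $X$ have rows $x_1,\dots,x_{\bar n}\in\mathbb R^d$, where $\bar n\le(1-\eta)d$. Call $X$ *regular* if its $\bar n$ singular values lie in $[\eta\sqrt d/4,\,2\sqrt d]$. By Proposition A.1, a standard Gaussian $X$ is regular except with probability $2e^{-\eta^2d/32}$.

**Lemma B.1.** *Fix $X$, and let $\beta$ be Gaussian with covariance $vI/d$. Every function $\widehat\beta$ of $X\beta$ satisfies*
$$\mathbb P\big(\|\widehat\beta-\beta\|^2\le\eta v/2\big)\le e^{-\eta d/16}.$$

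*Proof.* The projection of $\beta$ onto $\ker X$ is independent of $X\beta$, and $p=\dim\ker X\ge\eta d$. By Propositions A.3 and A.2, the probability is at most $\mathbb P(\chi_p^2\le p/2)\le e^{-p/16}$. ∎

The next lemma says that a common unknown vector hides small differences between tasks, even under adaptive sampling.

**Lemma B.2.** *Fix a regular $X$ and let $\beta\sim\mathcal N(0,vI/d)$. A deterministic rule chooses a label $j_t$ from a finite set as a function of $y_1,\dots,y_{t-1}$. Let $\mathbb P$ be the law of $y$ when $y_t=x_t^\top(\beta+\xi_{j_t})$.*

*(i) Suppose the $\xi_j$ are centered, jointly Gaussian and independent of $\beta$, with $\mathbb E\xi_i\xi_j^\top=v\Lambda_{ij}I/d$ and $\Lambda_{jj}\le\omega$. Let $\mathbb Q$ be the law obtained by omitting $\xi_{j_t}$ for $t\le r$, where $r\ge1$. If $r=\bar n$, or if $j_1,\dots,j_r$ are fixed in advance, then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le128\,\omega\sqrt r/\eta^2.$$

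*(ii) Suppose each $\xi_j$ equals either $0$ or a fixed vector $\xi$. Let $\mathbb Q$ be the law obtained by omitting all of them. Then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le4\|\xi\|\sqrt{d/v}\,/\eta.$$

*Proof.* Rescale so that $v=1$. The matrix $K=XX^\top/d$ has spectrum in $[\eta^2/16,4]$. Partition $\mathbb R^{\bar n}$ according to the label sequence that the rule selects. On each part, the density of the adaptively generated $y$ equals the Gaussian density for that fixed label sequence.

(i) We may assume $128\omega/\eta^2\le1$. For a given label sequence, put $F=K\circ(\Lambda_{j_tj_{t'}})_{t,t'}$. The Schur product theorem gives $0\preceq F\preceq4\omega I$. Let $\Pi$ project onto the first $r$ coordinates. The two covariance matrices are
$$K_{\mathbb P}=K+F,\qquad K_{\mathbb Q}=K+(I-\Pi)F(I-\Pi).$$
Let $K_{\mathbb Q}=TT^\top$ be the lower-triangular Cholesky factorization, and define
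$$g=T^{-1}y,\qquad A=T^{-1}(K_{\mathbb P}-K_{\mathbb Q})T^{-\top}.$$
Then $\|T^{-1}\|\le4/\eta$ and $\|A\|\le64\omega/\eta^2\le1/2$.

The leading $t\times t$ blocks of $T$ and $A$ depend only on $j_1,\dots,j_t$. Under $\mathbb Q$, the variable $g_t$ is $y_t$ standardized by its conditional mean and variance given the past. Hence $g\sim\mathcal N(0,I)$, and those blocks are functions of $g_1,\dots,g_{t-1}$. It follows, entry by entry, that $\mathbb E_{\mathbb Q}[g^\top Ag]=\mathbb E_{\mathbb Q}\operatorname{tr}A$. Using $\log\det(I+A)\le\operatorname{tr}A$ and $(I+A)^{-1}\preceq I-A+2A^2$, we obtain
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\Big[\log\det(I+A)+g^\top\big((I+A)^{-1}-I\big)g\Big]\le\mathbb E_{\mathbb Q}\|Ag\|^2.$$
If $r=\bar n$, this is at most $r(64\omega/\eta^2)^2$.

Suppose instead that the first $r$ labels are fixed. Since $K_{\mathbb P}-K_{\mathbb Q}=\Pi F+(I-\Pi)F\Pi$,
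$$\|Ag\|\le\frac4\eta\Big(\|(T^{-1}F\Pi)^\top g\|+4\omega\|(T^{-1}\Pi)^\top g\|\Big).$$
Row $t$ of each of $T^{-1}F\Pi$ and $T^{-1}\Pi$ is a function of $g_1,\dots,g_{t-1}$. Orthogonality of martingale increments gives
$$\mathbb E_{\mathbb Q}\|(T^{-1}F\Pi)^\top g\|^2=\mathbb E_{\mathbb Q}\|T^{-1}F\Pi\|_F^2\le r(16\omega/\eta)^2.$$
In the same way, $\mathbb E_{\mathbb Q}\|(T^{-1}\Pi)^\top g\|^2\le r(4/\eta)^2$. Therefore $\mathrm{KL}(\mathbb Q\|\mathbb P)\le r(128\omega/\eta^2)^2$. Pinsker's inequality finishes both cases.

(ii) Factor $K=TT^\top$ as above. Put $g=T^{-1}y$ and $w_t=x_t^\top\xi_{j_t}$. The coordinate $(T^{-1}w)_t$ is a function of $g_1,\dots,g_{t-1}$, so $\mathbb E_{\mathbb Q}\langle g,T^{-1}w\rangle=0$. Also, $\|w\|\le\|X\xi\|\le2\sqrt d\|\xi\|$. Hence
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\|T^{-1}w\|^2\le32d\|\xi\|^2/\eta^2,$$
and Pinsker's inequality applies again. ∎

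**Applying the lemmas to a learner.** We designate some tasks as *inside* and take the covariates of successive inside samples from the rows of one Gaussian matrix $X$. This does not change the law of the experiment. We condition on $X$, the learner's randomness, and the parameters and covariates of all other tasks. The learner then becomes a deterministic rule for choosing the next inside task. If it stops early, we extend the rule arbitrarily. Known conditional means can be subtracted from the responses. Averaging over $X$ adds $2e^{-\eta^2d/32}$ to the bounds of Lemma B.2.

### B.2 PROOF OF THEOREM 5.1

Let $r=d$ in case (a) and $r=n_0$ in case (b). Put
$$\lambda=\frac{\eta^3}{512(L+1)\sqrt r},$$
so that $\epsilon\le\eta\lambda^L/16$. All vectors denoted by $u$ below are independent $\mathcal N(0,I/(4d))$.

**Step 1: the random instance.**

*Case (a).* Take sizes $M=M_0\ge\dots\ge M_L\ge s$ attaining $h_L(M,s)$. Let $S_0=[M]$, and let $S_\ell$ be a uniformly random subset of $S_{\ell-1}$ of size $M_\ell$. Give the target and all sources in $S_L$ the parameter $u_0$. Give the sources in $S_{\ell-1}\setminus S_\ell$ the parameter $\phi_\ell=u_0+\lambda^{\ell/2}u_\ell$. Put $\pi_\ell=1-M_\ell/M_{\ell-1}$.

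*Case (b).* Take a complete $q$-ary tree of depth $L$. Attach the increment $\lambda^{\ell/2}u_z$ to each node $z$ of depth $\ell$, with the root at depth $0$. The value of a node is the sum of the increments along its path from the root. Distribute the sources among the leaves, at least $s$ to each, and give each source the value of its leaf. The target has the value of a uniformly random leaf. Let $S_\ell$ consist of the sources below that leaf's depth-$\ell$ ancestor. Put $\pi_\ell=1-1/q$.

In both cases, $h=1+\sum_{\ell=1}^L\pi_\ell$. Given $S_0,\dots,S_{\ell-1}$, each member of $S_{\ell-1}$ lies outside $S_\ell$ with probability $\pi_\ell$.

There are at most $k\le d$ distinct parameters. Each is centered Gaussian with covariance $vI/d$ for some $v\in[1/4,3/8]$. By Proposition A.2, all norms lie in $[1/4,1]$ except with probability $\psi\le2de^{-d/8}$. Outside this exceptional event, Assumptions 2.1 and 2.2 hold.

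Let $\mathcal E_\ell$ be the event that the learner draws at least $n$ samples from $S_\ell$. These events decrease with $\ell$.

**Step 2: success requires $\mathcal E_L$.** Condition on the sets $S_\ell$. In case (a), also condition on $\phi_1,\dots,\phi_L$. The target is then Gaussian with covariance $vI/d$, where
$$v=\tfrac14\Big(\sum_{j=0}^L\lambda^{-j}\Big)^{-1}\ge\lambda^L/8.$$
In case (b), condition on every increment except that of the target's leaf, which gives $v=\lambda^L/4$.

Take the target and $S_L$ as the inside tasks. Outside $\mathcal E_L$, the output depends on at most $n+n_0$ linear measurements of $\theta^\star$. Since $\epsilon\le\eta v/2$, Lemma B.1 gives
$$\mathbb P(\mathcal E_L)\ge1-\delta-\psi-e^{-\eta d/16}.\tag{3}$$

**Step 3: the next set stays hidden.** Fix $\ell\in[L]$. Condition on all the sets, and take the target and $S_{\ell-1}$ as the inside tasks. We write each inside parameter as $\beta+\xi_m$ and define a comparison law $\mathbb Q_\ell$.

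*Case (a).* Let $\beta=u_0$ and condition on $\phi_1,\dots,\phi_{\ell-1}$. Then $\beta$ has covariance $vI/d$ with $v\ge\lambda^{\ell-1}/8$. The $\xi_m$ are independent of $\beta$ and have covariance at most $\lambda^\ell I/(4d)$. Under $\mathbb Q_\ell$, every inside task has parameter $\beta$.

*Case (b).* Let $\beta$ be the value of the target's ancestor at depth $\ell-1$. Condition on all increments outside the subtree rooted there. Then $v=\lambda^{\ell-1}/4$. The $\xi_m$ are independent of $\beta$ and have covariance at most $\lambda^\ell I/(2d)$. Under $\mathbb Q_\ell$, the target has parameter $\beta$ and the sources are unchanged. Only the first $n_0$ observations lose their perturbation.

In both cases, Lemma B.2(i) applies with $\omega=2\lambda$ and $\bar n=n+n_0$. Consider the joint law of the sets and the transcript stopped at the $n$-th sample from $S_{\ell-1}$. Its versions under $\mathbb P$ and $\mathbb Q_\ell$ differ in total variation by at most
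$$\zeta=\frac{256\lambda\sqrt r}{\eta^2}+2e^{-\eta^2d/32}=\frac{\eta}{2(L+1)}+2e^{-\eta^2d/32}.$$
Under $\mathbb Q_\ell$, the transcript is independent of $S_\ell$ given $S_0,\dots,S_{\ell-1}$.

**Step 4: counting samples.** On $\mathcal E_{\ell-1}$, let $Z_\ell$ count how many of the first $n$ samples from $S_{\ell-1}$ lie outside $S_\ell$. Otherwise, let $Z_\ell=0$. By Step 3,
$$\mathbb E_{\mathbb Q_\ell}Z_\ell=n\pi_\ell\,\mathbb Q_\ell(\mathcal E_{\ell-1}).$$
Since $0\le Z_\ell\le n$ and $\mathcal E_L\subseteq\mathcal E_{\ell-1}$, it follows that
$$\mathbb EZ_\ell\ge n\pi_\ell\,\mathbb P(\mathcal E_L)-2n\zeta.\tag{4}$$

The sets $S_{\ell-1}\setminus S_\ell$ and $S_L$ are disjoint. The learner therefore draws at least $Z=\sum_\ell Z_\ell+n\mathbb 1_{\mathcal E_L}$ source samples, and $Z\le(L+1)n$. Discard the exceptional event of Step 1 and combine (3) and (4). On some admissible instance, the expected number of source samples is at least
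$$n\Big[h\big(1-\delta-\psi-e^{-\eta d/16}\big)-2L\zeta-(L+1)\psi\Big]\ge n\big[(1-\delta)h-2\eta\big].$$
The last step uses $h\le L+1$ and the assumption on $d$. Since $h\ge1$ and $n\ge(1-3\eta)d$, the theorem follows. ∎

### B.3 PROOF OF THEOREM 5.4

We construct $p$ pairs of vectors and assign the $M$ sources to these $2p$ vectors as evenly as possible. For each $J\in[p]$ we define a law $\mathbb P_J$ under which pair $J$ spans the target. We also define a reference law $\mathbb Q$ that does not depend on $J$.

Let $\mathcal A_J$ be the event that pair $J$ receives at least $n$ samples. We will show that
$$\mathbb P_J(\mathcal A_J)\le\mathbb Q(\mathcal A_J)+\eta+2e^{-\eta^2d/32},\qquad
\mathbb P_J(\mathrm{ER}\le\epsilon,\ \mathcal A_J^c)\le e^{-\eta d/16},\tag{5}$$
and that the instance is admissible under $\mathbb P_J$ except with probability $e^{-\Omega(d)}$.

These facts suffice. The budget gives $\sum_J\mathbb Q(\mathcal A_J)\le N/n$. Averaging (5) over $J$ and using the assumption on $d$ yields $1-\delta\le N/(np)+2\eta$. Hence $N\ge(1-\delta-5\eta)dp$.

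As before, all vectors $u_j,u_j'$ are independent $\mathcal N(0,I/(4d))$.

**Part (a).** Put $p=\lfloor k/2\rfloor$ and $t=\eta^2/(6\sqrt{n_0})$. Pair $j$ is
$$(u_j,\ \ u_j+u_0+tu_j').$$
Under $\mathbb P_J$, the target is $u_0+tu_J'$, the difference of the members of pair $J$. Under $\mathbb Q$, it is $u_0+tu_0'$. The rank is at most $2p\le k$. By Proposition A.2, all norms lie in $[1/4,1]$ except with probability $e^{-\Omega(d)}$.

Let $\Pi_0$ project onto the span of the target covariates. We may realize $\mathbb P_J$ by replacing $u_J'$ with $\Pi_0u_0'+(I-\Pi_0)u_J'$, which has the same distribution given those covariates. The target data are then identical to those under $\mathbb Q$. The only change to the sources is that the second member of pair $J$ is shifted by
$$\xi=t\Pi_0(u_0'-u_J'),\qquad \mathbb E\|\xi\|\le t\sqrt{n_0/(2d)}.$$
Condition on the target covariates and on all the Gaussian vectors except $u_J$, and take pair $J$ as the inside tasks. Lemma B.2(ii), with $v=1/4$, gives an average distance of at most $8\sqrt d\,\mathbb E\|\xi\|/\eta\le\eta$. This proves the first inequality in (5).

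For the second, return to the original description of $\mathbb P_J$ and condition on all the Gaussian vectors except $u_J'$. The target has covariance $t^2I/(4d)$. Outside $\mathcal A_J$, the observations are determined by at most $n+n_0$ linear measurements of it. Lemma B.1 applies because $\epsilon\le\eta t^2/8$.

**Part (b).** Put $p=k-1$, $t=\eta^2/(4\sqrt{kd})$, and $\phi=u_0/\sqrt p$. Under every law, the target is
$$\theta^\star=\phi-t\sum_{j=1}^pu_j.$$
Under $\mathbb Q$, pair $j$ is $(u_j,\ u_j+\phi)$. Under $\mathbb P_J$, the second member of pair $J$ is shifted by $\xi=-t\sum_{j\in[p]\setminus\{J\}}u_j$. Then
$$\theta^\star=(u_J+\phi+\xi)-(1+t)u_J,$$
so Assumption 2.3 holds.

Condition on all the Gaussian vectors except $u_J$, and take the target and pair $J$ as the inside tasks. After known affine transformations, their responses are $x^\top u_J$ under $\mathbb Q$. Under $\mathbb P_J$, the responses of the second member become $x^\top(u_J+\xi)$. Since $\mathbb E\|\xi\|\le t\sqrt p/2$, Lemma B.2(ii) gives an average distance of at most $4t\sqrt{pd}/\eta\le\eta$. Under the same conditioning, the target has covariance $t^2I/(4d)$, and $\epsilon\le\eta t^2/8$. Lemma B.1 now completes the proof of (5).

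It remains to check admissibility. By Proposition A.1, the matrix $U=[u_1,\dots,u_p,u_0]$ has singular values in $[0.4,0.6]$ except with probability $e^{-\Omega(d)}$. In this basis, the reference pairs have coefficient vectors $e_j$ and $e_j+e_{p+1}/\sqrt p$. Their $k\times2p$ matrix has squared singular values $2$ and $(3\pm\sqrt5)/2$. The shift changes this matrix by at most $t\sqrt p\le0.01$ in spectral norm. Repeating its columns as evenly as possible changes its condition number by at most a factor $\sqrt2$. Thus $\Theta^\star$ has rank $k$ and
$$\kappa\le\sqrt2\cdot\frac{0.6}{0.4}\cdot\frac{1.63}{0.6}<6.$$
The same bounds put every source norm in $[1/4,1]$ and give $\|\theta^\star\|\le1$. ∎

Finally, we verify the remark on $\ell_1$ norms in Section 5.2. Take the linear functional with value $-1$ on $u_1,\dots,u_p$ and $2-t(p-1)$ on $\phi$. It has absolute value at most $1$ on every source and equals $2+t$ on the target. Hence every relevance vector has $\ell_1$ norm at least $2+t$, which the two-sparse one attains.

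## C ANALYSIS OF ALGORITHM 1

### C.1 SUPPORTING RESULTS AND PROOFS

**Lemma C.1.** *Fix $c$ and $\widehat\theta$. Suppose that $a,b\le d$ and $1\le\iota\le ab/d$. Suppose also that $\|c\theta_m^\star-\widehat\theta\|^2+c^2\sigma^2$ and $\|\theta^\star-\widehat\theta\|^2+\sigma^2$ are both at most $R^2$. There is an absolute constant $C_1$ such that, with probability at least $1-11e^{-\iota}$,*
$$\Big|\widehat D_m(c)-\|c\theta_m^\star-\theta^\star\|^2-(c^2+1)\sigma^2\Big|\le C_1R^2\sqrt{\frac{d\iota}{ab}}.$$

*Proof.* Put $e=c\theta_m^\star-\widehat\theta$ and $\tau^2=\|e\|^2+c^2\sigma^2$. If $\tau=0$, the source terms in (2) vanish. Otherwise, Gaussian conditioning on $r(c)$ gives
$$\frac{\|r(c)\|^2}{a}=\tau^2\chi,\qquad \frac{X^\top r(c)}a=\chi e+\tau\sqrt{\chi/a}\;g.$$
Here $\chi\sim\chi_a^2/a$ and $g\sim\mathcal N(0,I-ee^\top/\tau^2)$ are independent. The target batch has an independent representation of the same form, with $e_0=\theta^\star-\widehat\theta$ and variables $\tau_0,\chi_0,g_0$.

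The hypotheses imply $\iota\le\min\{a,b\}$. By Proposition A.2 and Gaussian tail bounds, the following hold simultaneously except with probability $11e^{-\iota}$:
$$|\chi-1|\le4\sqrt{\iota/a},\qquad|\chi_0-1|\le4\sqrt{\iota/b},$$
$$|\langle g,e_0\rangle|,\ |\langle g_0,e\rangle|\le R\sqrt{2\iota},\qquad\|g_0\|\le3\sqrt d,\qquad|\langle g,g_0\rangle|\le3\sqrt{2d\iota}.$$
Substituting into (2) shows that $\widehat D_m(c)$ differs from $\tau^2+\tau_0^2-2\langle e,e_0\rangle$ by
$$O\Big(R^2\big(\sqrt{\iota/a}+\sqrt{\iota/b}+\sqrt{d\iota/(ab)}\big)\Big).$$
The last term dominates because $a,b\le d$. ∎

The next bound is uniform over the algorithm's choices, which allows training samples to be reused. We regard each source's training samples as drawn in advance and revealed in order.

**Lemma C.2.** *Suppose $d\ge C\eta^{-2}M\iota$. With probability at least $1-\delta/2$, the following holds for every nonempty $S\subseteq[M]$, every $\rho\ge6\sigma$, and all $c_m\in[-2,2]$. If $\|c_m\theta_m^\star-\theta^\star\|\le\rho$ for all $m\in S$, then the pooled estimate satisfies $\|\widehat\theta-\theta^\star\|\le20\rho/\eta$.*

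*Proof.* The pooled design has between $(1+\eta)d$ and $3d$ rows. By Proposition A.1, its least singular value is at least $\eta\sqrt d/5$ for all $S$, except with probability $2^Me^{-\eta^2d/50}$.

Write $Y_m=X_m\theta_m^\star+\sigma z_m$, with $z_m$ standard Gaussian. Then
$$c_mY_m-X_m\theta^\star=[X_m,z_m]\begin{pmatrix}c_m\theta_m^\star-\theta^\star\\c_m\sigma\end{pmatrix}.$$
The vector on the right lies in a fixed subspace of dimension at most $3$. Each training set has one of at most $M$ possible sizes $n_m\ge d/M$. By Proposition A.1, $[X_m,z_m]$ has norm at most $2\sqrt{n_m}$ on that subspace, for every source and size, except with probability $M^2e^{-d/(8M)}$.

On these events, the pooled residual at $\theta^\star$ has squared norm at most $12d(\rho^2+4\sigma^2)\le15d\rho^2$. Hence $\|\widehat\theta-\theta^\star\|\le5\sqrt{15}\rho/\eta\le20\rho/\eta$. The two failure probabilities sum to at most $\delta/2$. ∎

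### C.2 PROOF OF THEOREM 5.2

**Accuracy.** We maintain three properties after epoch $i$:

1. Every relevant source belongs to $S$ and has $c_m^\star\in I_m$.
2. Every $m\in S$ and $c\in I_m$ satisfy $\|c\theta_m^\star-\theta^\star\|\le\rho_i$.
3. The estimate satisfies $\|\widehat\theta-\theta^\star\|\le20\rho_i/\eta$.

They hold initially because $\rho_0=3$. Note also that $\sigma\le\rho_i/6$ for all $i\le\Gamma$.

Suppose they hold after epoch $i-1$, and condition on the past. The screening samples are fresh, so Lemma C.1 applies with $R=22\rho_{i-1}/\eta$. Apply it at the endpoints and midpoint of each $I_m$. By the lower bound on $\gamma$, the error at these points is at most $\rho_i^2/5$.

The error is a polynomial of degree at most two in $c$. By Lagrange interpolation, its absolute value on $I_m$ is at most $5/4$ times its maximum over those three points. Thus, throughout $I_m$,
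$$\Big|\widehat D_m(c)-\|c\theta_m^\star-\theta^\star\|^2-(c^2+1)\sigma^2\Big|\le\rho_i^2/4.$$

Since $(c^2+1)\sigma^2\le\rho_i^2/4$, every true coefficient passes the screening test. Every coefficient that passes has $\|c\theta_m^\star-\theta^\star\|^2\le3\rho_i^2/4$. This proves properties 1 and 2, and Lemma C.2 gives property 3.

The total failure probability is at most $\delta/2+33M\Gamma e^{-\iota}\le\delta$. At $i=\Gamma$, property 3 gives $\mathrm{ER}\le3600\gamma^\Gamma/\eta^2$.

**Sample count.** Let $M_1\ge\dots\ge M_{\Gamma'}\ge s$ be the sizes of $S$ at the top-up steps that are executed, where $\Gamma'\le\Gamma$. A source last topped up in epoch $i$ supplies $\lceil(1+\eta)d/M_i\rceil$ training samples. The total is therefore at most
$$(1+\eta)d\Big[1+\sum_{i=1}^{\Gamma'-1}\frac{M_i-M_{i+1}}{M_i}\Big]+M\le(1+\eta)d\,h_{\Gamma-1}(M,s)+M.$$
Screening adds at most $\Gamma a$ samples per source and uses at most $\Gamma b$ target samples. The per-source bound follows from $M_i\ge s$. ∎

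### C.3 PROOF OF COROLLARY 5.3

**Upper bounds.** In both parts, take $a=\lfloor\eta d/(M\Gamma)\rfloor$ and $b=\lfloor n_0/\Gamma\rfloor$. Screening then uses at most $\eta d$ source samples in total.

For part (a), take
$$\eta=1/\log n_0,\qquad\Gamma=L+1,\qquad\gamma=(\eta^2\epsilon/3600)^{1/\Gamma}.$$
Here $\eta^{-2}\sqrt{d\iota/(ab)}=n_0^{-1/2+o(1)}$, while $\gamma=n_0^{-\alpha/(L+1)+o(1)}$ and $\alpha/(L+1)<1/2$.

For part (b), take
$$\eta=1/\log\log d,\qquad\gamma=1/2,\qquad\Gamma=\lceil\log_2(3600/(\eta^2\epsilon))\rceil.$$
Now $\Gamma$ and $\iota$ are $O(\log d)$, so $\eta^{-2}\sqrt{d\iota/(ab)}=O\big(\eta^{-5/2}\sqrt{\log^3d/n_0}\big)=o(1)$.

In both parts, eventually $\sigma^2\le\epsilon^2\le\gamma^\Gamma/4$ and $d\ge C\eta^{-2}M\iota$. Theorem 5.2 and (1) give the claimed total and per-source bounds.

**Lower bounds.** Take $\eta=\max\{n_0/d,\,1/\log n_0\}$, which tends to zero.

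In part (a), $\alpha>L/2$ implies that eventually $\epsilon\le\epsilon_L(n_0)$. If $L=0$, Theorem 5.1(b) gives the claim directly. Suppose $L\ge1$. Under conditions 1 and 2, apply Theorem 5.1(b) with $q=\lfloor\min\{k,M/s\}^{1/L}\rfloor$. Under condition 1 we have $q\to\infty$, and the bound matches $h_L\le L+1$. Under condition 2, it matches $h_L$ by (1). Under condition 3, eventually $\epsilon\le\epsilon_L(d)$, and Theorem 5.1(a) applies.

In part (b), apply Theorem 5.1(a) with $L=M-s$. Then $\epsilon\le\epsilon_L(d)=d^{-L/2-o(1)}$ eventually, and $h_L(M,s)=1+H_M-H_s$. ∎
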